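# The Dictionary Size Needed to Tokenize a Markov Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaraman, Jiao and Ramchandran (2024) proved that tokenization lets a unigram model approach the entropy rate of a Markov source. To come within a factor $1/(1-\varepsilon)$ of it, their theorem needs about $(1/\delta)^{1/\varepsilon}$ tokens, where $\delta$ is the smallest transition probability. We show that $(16S\log_2(2/\delta))^{1/\varepsilon}$ tokens suffice for a source with $S$ states, which is an exponential improvement in $1/\delta$. Our theorem also allows zero transitions and any Markov order. A lower bound, valid for every encoder, shows that this dictionary size is optimal in the worst case up to factors polylogarithmic in the size itself. It also disproves a conjecture of the same authors. Finally, we prove that unmodified byte-pair encoding succeeds with a dictionary polylogarithmic in $1/\delta$, whereas LZW can need almost $1/\delta$ tokens.

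## 1 Introduction

A tokenizer can absorb dependencies that the downstream model fails to learn. Rajaraman et al. (2024) made this precise for Markov data, after observing that transformers trained on such data behave much like unigram models. Their main result, Theorem 4.1, concerns first-order sources whose transition probabilities are all at least $\delta$. It gives a tokenizer with $d$ tokens whose best unigram model has loss at most $1/(1-\varepsilon)$ times the entropy rate, where
$$\varepsilon=\frac{\log(1/\delta)}{0.99\log d}.\tag{1}$$

This guarantee is empty unless $d>1/\delta$. Yet highly predictable sources, which have small $\delta$, are those on which tokenization gains the largest factor. We ask how large the dictionary really has to be. Our results are as follows.

1. For a source with $S$ states, $1/\delta$ in (1) can be replaced by $16S\log_2(2/\delta)$. It can also be replaced by $16S\log_2(2d/H)$, where $H$ is the entropy rate, with no assumption on the transition probabilities. In the setting of (1), the tokenizer can be learnt from $O_\delta(\log^3 d)$ characters instead of $\widetilde O_\delta(d)$ (Theorem 3.1).

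2. The quantity $S\log(1/\delta)$ is the right one. For $\delta\le S^{-2}$, the worst-case dictionary size is $\widetilde\Theta_\varepsilon\big((S\log(1/\delta))^{1/\varepsilon}\big)$. The lower bound also refutes Conjecture 1 of Rajaraman et al. (Theorem 3.2 and its corollaries).

3. Byte-pair encoding (BPE), with its usual training rule and encoder, achieves $\varepsilon=O(\log(S\log(d/\delta))/\log d)$. LZW needs $\Omega(1/(\delta\log(1/\delta)))$ tokens for any constant factor, already on a binary source (Theorems 3.5 and 3.7).

### 1.1 Related Work

The closest work is Rajaraman et al. (2024), whose formulation we adopt. They obtain (1) with LZW. For a sample-splitting variant of BPE with a modified encoder, they obtain a factor tending to $2$, with an error term polynomial in $1/\delta$. The unigram behavior of transformers was studied by Makkuva et al. (2024) and Edelman et al. (2024). More recently, Fesharaki et al. (2026) analyze finite-context prediction over prefix-closed dictionaries, and Avalos and Can (2026) derive approximate flow equations for BPE. We know of no earlier improvement of the dependence on $\delta$ in (1).

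Our construction draws on variable-to-fixed length coding. Choosing phrases of nearly equal probability is due to Tunstall (1967). Savari and Gallager (1997) treat sources with memory, and Boncelet (1993) builds such codes by arithmetic coding. Savari (1999) showed that dictionaries admitting several parsings can beat Tunstall's on predictable sources. What we add is a potential function which reduces the information passed between tokens to a state and one of logarithmically many scales.

For BPE, also called Re-Pair, Navarro and Russo (2008) and Gańczorz (2018) prove entropy bounds on the training text. Gańczorz shows that the unigram cost of any parsing exceeds the $k$th-order empirical entropy by at most, per phrase, the cost of a context plus the entropy of the phrase length. He also shows that the context term is necessary, which is an analogue of our $\log S$ term. On predictable sources the length term can account for nearly the whole cost of a token, and removing it is the main step in our analysis of BPE. We use locality properties of BPE of the kind studied by Berglund and van der Merwe (2023).

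**Notation.** Logarithms are natural unless a base is shown. We write $x_{i:j}=(x_i,\dots,x_j)$. Constants in $O(\cdot)$ are absolute unless subscripted, and $\widetilde\Theta(f)$ hides powers of $\log f$.

## 2 Formulation

A tokenizer $\mathcal T$ over a finite alphabet $\mathcal A$ consists of a dictionary $\mathsf{Dict}\supseteq\mathcal A$ of nonempty strings, called tokens, and an encoder $\mathsf{enc}$ which writes each string as a concatenation of tokens. The boundaries of the tokens are called *cuts*. The *greedy encoder* repeatedly removes the longest prefix that is a token.

A unigram model gives the sequence $(t_1,\dots,t_N)$ probability $Q_\#(N)\prod_iQ(t_i)$, where $Q_\#$ and $Q$ are distributions on $\mathbb N$ and $\mathsf{Dict}$. Let $\mathcal L_m$ be its expected log-loss on the encoding of a fresh source string of length $m$. Its loss is $\limsup_m\mathcal L_m/m$, and $\mathcal L(\mathcal T)$ is the infimum of the loss over unigram models. In upper bounds we take $Q_\#(N)=1/(N(N+1))$, which contributes nothing in the limit.

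Since the encoder is injective, $\mathcal L(\mathcal T)$ is at least the entropy rate $H$. Define $\varepsilon(\mathcal T)\in[0,1]$ by
$$\mathcal L(\mathcal T)=\frac{H}{1-\varepsilon(\mathcal T)}.$$

### 2.1 Data generating process

A *source* is a stationary ergodic Markov process of order $k\ge1$ with $H>0$, in which every character occurs. Its *state* $X_i$ consists of the last $k$ characters at time $i$. Let $S$ be the number of states of positive probability, so that $|\mathcal A|\le S\le|\mathcal A|^k$. Let $p^*(a)$ be the largest transition probability out of state $a$, and put
$$\delta_*=\min\{1-p^*(a):\ p^*(a)<1\}.$$
Thus $\delta_*$ is at least the smallest nonzero transition probability. Among our upper bounds, only those on learning need the following assumption.

**Assumption 2.1.** In every state, every character has probability at least $\delta>0$.

Under this assumption, $H\ge\min_a\log(1/p^*(a))\ge\delta_*\ge(|\mathcal A|-1)\delta$.

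## 3 Unigram models under tokenization

We begin with an informal example. Consider the binary source which switches its character with probability $\delta$. A run has length about $1/\delta$ and carries about $\log(1/\delta)$ nats. Fix a base $K$, and take as tokens the constant strings of length $jK^i$, for $1\le j<K$ and $0\le i\le\log_K(1/\delta)$. The greedy encoder writes the length of each run in base $K$, using about $\log_K(1/\delta)$ tokens. The uniform model therefore loses a factor of about $\log d/\log K$, where $d\approx2K\log_K(1/\delta)$. This factor is bounded with $d$ only polylogarithmic in $1/\delta$.

A general source may mix long cycles, random stretches and rare transitions on many scales. Our main theorem shows that the same saving is always available.

**Theorem 3.1.** *Consider any source with $S$ states and a budget $d\ge S$. Put*
$$\Lambda=\log_2\frac{2}{\max\{\delta_*,H/d\}},\qquad \varepsilon=\frac{\log(16S\Lambda)}{\log d}.$$
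*If $\varepsilon<1$, there is a dictionary of at most $d$ tokens for which the greedy encoder and the uniform unigram model have loss at most $H/(1-\varepsilon)$.*

*Under Assumption 2.1, a dictionary with this guarantee for $\varepsilon=\log(48S\log_2(2/\delta_*))/\log d$ can be learnt, with probability at least $1-\zeta$, from $O\big(k\delta^{-k-1}\log d\,\log(S/\zeta)\big)$ characters.*

For a factor $2$, the theorem needs $O(S^2\log^2(1/\delta))$ tokens, against about $\delta^{-2}$ in (1). In the setting of (1) we always have $S\Lambda\le S\log_2(4/(S\delta))\le2/\delta$. So the new bound is never weaker, apart from a constant inside the logarithm. Taking $\zeta=d^{-\log d}$ gives the sample size stated in the introduction.

**Key insight.** A token that ends inside a predictable stretch carries information about where the stretch ends. We account for it with a potential $\varphi$: the probability that the source would leave its most likely path at least as early as it actually does. For each state and each dyadic scale of $\varphi$, we find $3K$ tokens which make $\log(K/2)$ nats of progress. Progress is the negative log-probability of the characters consumed, plus the drop in $\log\varphi$. There are only $S\Lambda$ pairs of a state and a scale, and the potential telescopes. The proof is in Appendix A.

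### 3.1 A matching lower bound

The next result allows any encoder and any unigram model.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For all $S\ge2$, $0<\delta\le S^{-2}$ and $d\ge\max\{S,3\}$, there is a first-order source on $S$ characters, satisfying Assumption 2.1, on which every tokenizer with at most $d$ tokens has*
$$\varepsilon(\mathcal T)\ge\min\left\{1,\frac{\log(S\log(1/\delta))}{\log d}\right\}-\frac{C\log\log d}{\log d}.$$

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$ and let $\delta\le S^{-2}$. The least budget which achieves $\varepsilon(\mathcal T)\le\varepsilon$ on every first-order source on $S$ characters satisfying Assumption 2.1 is*
$$\widetilde\Theta_\varepsilon\Big(\big(S\log(1/\delta)\big)^{1/\varepsilon}\Big).$$

Conjecture 1 of Rajaraman et al. (2024) proposes to replace $1/\delta$ in (1) by $H(\pi)/H$, where $H(\pi)$ is the entropy of the stationary distribution.

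**Corollary 3.4.** *This conjecture is false. There are sources on $S\to\infty$ characters for which, at $d=S^2$, the conjectured $\varepsilon$ tends to $0$, while every tokenizer has $\varepsilon(\mathcal T)\ge1/2-o(1)$.*

These results are proved in Appendix B.

### 3.2 LZW tokenizer

The dictionary in our example contains long tokens but few of their prefixes. An LZW dictionary contains every nonempty prefix of each of its tokens. This property alone forces a polynomial dependence on $1/\delta$.

**Theorem 3.5.** *Consider the binary source which switches with probability $\delta\le1/2$. If a tokenizer with a prefix-closed dictionary of size $d$ has $\mathcal L(\mathcal T)\le\rho H$, then $d\ge1/(4\rho\,\delta\log(e/\delta))$.*

The proof is in Appendix B.4.

### 3.3 BPE tokenizer

**Definition 3.6 (BPE).** A merge $(\alpha,\beta)$ scans a token sequence from left to right, and replaces each adjacent pair $(\alpha,\beta)$ it meets by a new token $\alpha\beta$. Training starts from the characters of a text and performs $d-|\mathcal A|$ merges, each time choosing a most frequent adjacent pair. Ties are broken arbitrarily, and overlapping occurrences may be counted or not. The encoder applies the same merges in the same order.

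**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, train BPE on $n\ge(d/\delta^k)^C\log(2/\zeta)$ characters from the source. With probability at least $1-\zeta$,*
$$\varepsilon(\mathcal T)\le C\,\frac{\log\big(S\log(d/\delta)\big)}{\log d}.$$

Thus BPE approaches the entropy rate itself. For fixed $\varepsilon$ it does so with $O_\varepsilon(1)\cdot(S\log(1/\delta))^{O(1/\varepsilon)}$ tokens. On the switching source, LZW needs more than any polynomial in this number.

The proof, in Appendix C, rests on a property of the training rule. A token cannot absorb many periods of a periodic stretch one at a time, because a pair inside the stretch would then be more frequent and would be merged first. Periodic stretches are therefore compressed by repeated doubling. This leaves few possible positions for a cut, and lets us reuse the potential $\varphi$.

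## 4 Open Questions

Theorems 3.1 and 3.2 differ by $O(\log\log d/\log d)$, and we do not determine this second-order term. Our lower bound is a worst-case statement at a given budget, and does not describe the rate for one fixed source as $d\to\infty$. For BPE, we do not know whether the constant multiplying $\log(S\log(d/\delta))$ can be brought down to $1$, or how far the training length can be reduced.

# Appendix

## A Analysis of the construction: Proof of Theorem 3.1

### A.1 Notation and definitions

A *path* is a sequence of states whose steps have positive probability. It *spells* the string formed by the last characters of its states. We write $P_a$ for the law of the path started at $a$.

For every state, fix one most likely successor and call it the *default*. A path $x=(x_0,x_1,\dots)$ has a *surprise* at time $j$ if $x_j$ is not the default successor of $x_{j-1}$. Any particular surprising step has probability at most $1/2$. The chain is irreducible and $H>0$, so almost every infinite path has infinitely many surprises. We consider only such infinite paths.

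Let $z_j(x)$ be the first surprise time larger than $j$, and define
$$\varphi_j(x)=1-\prod_{i=j}^{z_j(x)-1}p^*(x_i),\qquad \Psi_j(x)=P(x_{1:j}\mid x_0)\,\varphi_j(x).$$
Then $\Psi_j(x)$ is the $P_{x_0}$-probability of the event
$$E_j(x)=\{y:\ y_{0:j}=x_{0:j},\ z_j(y)\le z_j(x)\}.$$

**Lemma A.1.**

(a) $\varphi_j\ge\delta_*$.

(b) $P_a(\varphi_0\le u)\le u$ for every state $a$ and every $u\ge0$.

(c) $E_{j+1}(x)\subseteq E_j(x)$. In particular, $\Psi_j(x)$ is nonincreasing in $j$.

*Proof.* For (a), the last factor of the product is less than $1$, so it is at most $1-\delta_*$. For (b), $\varphi_0$ is the distribution function of $z_0$ evaluated at $z_0$.

For (c), if $x$ has no surprise at time $j+1$, then $z_{j+1}=z_j$ both for $x$ and for every path in $E_{j+1}(x)$. Otherwise all these paths have $z_j=j+1$. ∎

### A.2 Tokens for one state and one scale

**Lemma A.2.** *Fix a state $a$, a number $u\in(0,1]$ and an integer $K\ge1$. There is a set $V$ of at most $3K$ finite paths, including the one-state path $(a)$, with the following property. Every infinite path $x$ with $x_0=a$ and $\varphi_0(x)\le u$ has a prefix $x_{0:j-1}\in V$ with $\Psi_j(x)\le u/K$.*

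*Proof.* Put $\theta=u/K$. Assign half-open intervals to the finite paths from $a$, as in arithmetic coding. The path $(a)$ receives $[0,1)$. The interval $I(v)$ is divided among the one-step extensions of $v$ in proportion to their probabilities, with the default extension rightmost. Let $I^-(v)$ be the part given to the other extensions.

Call $v$ *heavy* if its last step is a surprise, $I(v)\subseteq[0,u)$ and $|I(v)|>\theta$. If one heavy path strictly extends another, its interval is at most half as long. Hence the heavy paths with $2^r\theta<|I(v)|\le2^{r+1}\theta$ have disjoint intervals, and there are fewer than $K2^{-r}$ of them. Summing over $r\ge0$, there are at most $2K-1$ heavy paths.

For each grid point $g\in\{0,\theta,\dots,(K-1)\theta\}$, let $h(g)$ be the longest heavy path whose interval contains $g$, or $(a)$ if there is none. Extend $h(g)$ by zero or more default steps until reaching a path $v(g)$ with $g\in I^-(v(g))$. This happens eventually, because the intervals of the default extensions shrink to the excluded right endpoint of $I(h(g))$.

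Let $V$ consist of $(a)$, the heavy paths with their last state removed, and the paths $v(g)$. Then $|V|\le3K$.

Given $x$, let $j\ge1$ be least with $\Psi_j(x)\le\theta$. If $j=1$, use $(a)$. Otherwise consider the union of the intervals $I^-(x_{0:l})$ over $j-1\le l<z_{j-1}(x)$. It is an interval of length $\Psi_{j-1}(x)>\theta$, contained in $[0,\varphi_0(x))\subseteq[0,u)$. So some grid point $g$ lies in $I^-(v)$, where $v=x_{0:l}$ for one of these $l$. By Lemma A.1(c), $\Psi_{l+1}(x)\le\theta$. It remains to show that $v\in V$.

Let $h$ be the prefix of $v$ ending at its last surprise, or $(a)$ if $v$ has none. Then $h$ is a prefix of $x_{0:j-1}$, so $|I(h)|\ge\Psi_{j-1}(x)>\theta$. If $h\ne(a)$, then also $I(h)\subseteq[0,\varphi_0(x))$, so $h$ is heavy.

Let $v'$ be the one-step extension of $v$ whose interval contains $g$. Its last step is a surprise, and $I(v')\subseteq[0,u)$. If $v'$ is heavy, then $v\in V$. Otherwise $|I(v')|\le\theta$, so no extension of $v'$ is heavy. In that case $h=h(g)$, and $v=v(g)\in V$. ∎

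### A.3 Bounding the loss

Put $\eta=\max\{\delta_*,H/d\}$ and $K=\lfloor d/(3S\Lambda)\rfloor$. Since $d>16S\Lambda$, we have $K/2\ge d/(8S\Lambda)>2$.

Apply Lemma A.2 to every state and every scale $u=2^{-i}$ with $0\le i\le\log_2(1/\eta)$. Let $\mathsf{Dict}$ consist of the strings spelled by all the resulting paths. It contains $\mathcal A$ and has at most $3KS\Lambda\le d$ elements. Let $\ell_{\max}$ be the largest token length.

Let $X_1,X_2,\dots$ be the path of the source, of which the first $m$ characters are encoded. Put $\bar\varphi_i=\max\{\varphi_i(X),\eta\}$. Suppose the greedy encoder starts a token at position $i\le m-\ell_{\max}+1$, and that the token has length $j$. Some scale satisfies $\bar\varphi_i\le u<2\bar\varphi_i$. The greedy token is at least as long as the one supplied by Lemma A.2 for $X_i$ and $u$. Lemma A.1(c) therefore gives
$$P(X_{i+1:i+j}\mid X_i)\,\varphi_{i+j}\le\frac2K\,\bar\varphi_i .$$
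Consequently $P(X_{i+1:i+j}\mid X_i)\,\bar\varphi_{i+j}/\bar\varphi_i$ is at most $2/K$ if $\varphi_{i+j}\ge\eta$, and at most $1$ otherwise. Multiplying over these tokens and using $\eta\le\bar\varphi\le1$, the total number $N$ of tokens satisfies
$$N\le\frac{\log\big(1/P(X_{2:m+1}\mid X_1)\big)+\log(1/\eta)}{\log(K/2)}+\#\{2\le i\le m+1:\varphi_i<\eta\}+\ell_{\max}.\tag{2}$$
This holds for every path.

By Lemma A.1(a) and (b), $\Pr(\varphi_i<\eta)\le H/d$. Put $\kappa=\log(d/(8S\Lambda))$. The uniform model pays at most $\log d$ per token, so its loss is at most
$$H\log d\left(\frac1\kappa+\frac1d\right)\le\frac{H\log d}{\kappa-\log2}=\frac H{1-\varepsilon}.$$
The inequality uses $\frac1{\kappa-\log2}-\frac1\kappa\ge\frac{\log2}{\log^2d}\ge\frac1d$.

### A.4 Learning the dictionary

Put $\ell=\log(4S|\mathcal A|/\zeta)$ and $r=\lceil12\ell\log d/\delta\rceil$. Whatever the past, the next $k$ steps end in any given state with probability at least $\delta^k$. By a Chernoff bound, $O(k\delta^{-k}r)$ characters contain $r$ transitions out of every state, except with probability $Se^{-r}\le\zeta/4$.

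Let $\widehat P(\cdot\mid a)$ be the empirical law of the first $r$ transitions out of $a$, which are i.i.d. By the multiplicative Chernoff bound, except with probability $\zeta/2$, every entry satisfies
$$|\widehat P-P|\le\sqrt{3P\ell/r}\le P/2.$$
In each state we then have
$$\mathrm{KL}(P\|\widehat P)\le\sum\frac{(P-\widehat P)^2}{\widehat P}\le\frac{6|\mathcal A|\ell}{r}\le\frac{H}{\log d}.$$
Moreover $\delta_*(\widehat P)\ge\delta_*/2$.

Build the dictionary of Section A.3 for $\widehat P$, with $\eta=\delta_*(\widehat P)$ and $\Lambda=\log_2(2/\eta)\le2\log_2(2/\delta_*)$. Inequality (2) holds with $\widehat P$ in place of $P$, and its middle term vanishes. Take expectations under $P$. With $\kappa=\log\big(d/(16S\log_2(2/\delta_*))\big)$, the loss is at most
$$\frac{H(\log d+1)}{\kappa}\le\frac{H\log d}{\kappa-1}.$$
Since $16e<48$, this proves Theorem 3.1. ∎

## B Lower bounds: Proofs of Theorems 3.2 and 3.5

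Put $\lambda=\log(1/\delta)$. In proving Theorem 3.2 we may assume that $d$ exceeds any fixed constant, by increasing $C$. If $\lambda<\log^2d$ and $S\le\log^2d$, the theorem follows from $\varepsilon(\mathcal T)\ge0$. Two cases remain.

### B.1 Long runs: $\lambda\ge\log^2d$

Let $P(b\mid a)=\delta$ for all $b\ne a$, and put $p=(S-1)\delta$. Then $H\le p(\lambda+1)$. Maximal runs of each character start at rate $p/S$. Their length $L$ is geometric, with $\Pr(L=\ell)\le p$ for every $\ell$.

Fix a tokenizer and a token distribution $Q$. Put
$$\tau=\max\left\{\frac1{\log d},\ 1-\frac{\log(S\lambda/\log^2d)}{\log d}\right\}\in(0,1].$$
We show that the loss is at least $(p\lambda/\tau)(1-O(1/\log d))$. This gives $H/\mathcal L(\mathcal T)\le\tau+O(1/\log d)$, as required.

*Removing a dominant token.* Call a token *constant* if it repeats a single character. We choose a set $\mathcal A'\subseteq\mathcal A$, and weights $q$ on the constant tokens with character in $\mathcal A'$.

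- If $Q(t)\le1-1/d$ for all $t$, take $\mathcal A'=\mathcal A$ and $q=Q$.
- If $Q(t_0)>1-1/d$, remove the first character of $t_0$ from $\mathcal A$ and take $q=\sqrt Q$.

In both cases, using Cauchy–Schwarz in the second,
$$\sum_tq(t)\le1,\qquad q(t)\le1-\frac1d,\qquad \log\frac1{Q(t)}\ge\frac S{|\mathcal A'|}\log\frac1{q(t)}.\tag{3}$$

*Counting cheap run lengths.* For $a\in\mathcal A'$, let $Z_a=\prod_t(1-q(t)^\tau)^{-1}$, where the product is over the constant tokens with character $a$. If $q\le1/2$, then $-\log(1-q^\tau)\le2q^\tau/\tau$. At most one token has $q>1/2$, and for it $1-q^\tau\ge\tau(1-q)\ge\tau/d$. By concavity, $\sum_tq(t)^\tau\le d^{1-\tau}\le S\lambda/\log^2d$. Hence
$$\sum_{a\in\mathcal A'}\log Z_a\le\frac{2S\lambda}{\log d}+2\log d.\tag{4}$$

Consider the ways to write $\ell$ as $\ell'+\ell''$ plus the total length of a multiset of constant tokens with character $a$. Here $\ell'$ must be zero or the length of the final run of some token, and $\ell''$ must be zero or the length of the initial run of some token. The cost of such a representation is the sum of $\log(1/q(t))$ over the multiset. Let $c_a(\ell)$ be the minimum of $\lambda/\tau$ and all these costs.

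There are at most $(d+1)^2$ choices of $(\ell',\ell'')$, and the sum of $e^{-\tau\cdot\text{cost}}$ over all multisets is $Z_a$. Therefore
$$\mathbb E\,e^{-\tau c_a(L)}\le\delta+p(d+1)^2Z_a\le\delta(d+1)^3Z_a.$$
Jensen's inequality gives
$$\tau\,\mathbb E\,c_a(L)\ge\lambda-3\log(d+1)-\log Z_a.\tag{5}$$

*Charging the runs.* Ignore the first and last run of the test string. Call a run *swallowed* if a single token of the encoding contains it and both neighboring characters. If a run $a^\ell$ with $a\in\mathcal A'$ is not swallowed, its encoding gives a representation as above. So the constant tokens inside it have total cost at least $c_a(\ell)$.

A token with $r\ge1$ interior runs matches the source at a given position with probability at most $\delta^{r+1}$, and $r\delta^{r+1}\le\delta^2$. Hence the expected number of swallowed runs is at most $md\delta^2$. By (3), (4) and (5), the loss is at least
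$$\frac S{|\mathcal A'|}\left(\frac pS\sum_{a\in\mathcal A'}\mathbb E\,c_a(L)-\frac{d\delta^2\lambda}\tau\right)\ge\frac p\tau\left(\lambda-3\log(d+1)-\frac{4\lambda}{\log d}-2\log d-2d\delta\lambda\right).$$
Since $\lambda\ge\log^2d$, every subtracted term is $O(\lambda/\log d)$. This proves the claim.

### B.2 Many states: $\lambda<\log^2d<S$

Take $\mathcal A=\mathbb Z_S$. From $a$, move to each $b\notin\{a,a+1\}$ with probability $\delta$, and split the remaining probability equally between $a$ and $a+1$. These two probabilities lie in $[1/4,1/2]$. The stationary law is uniform and $H\ge\log2$. Also $S\delta\lambda\le2(\log S)/S\le2/\log d$, because $\delta\le S^{-2}$ and $S\le d$.

Fix a tokenizer and a test length $m$. Let $n_t$ be the expected number of uses of the token $t$, and put $N=\sum_tn_t$. Let $a(t)$ be the first character of $t$, and put $N_a=\sum_{t:a(t)=a}n_t$. Then $N_a\le m/S$. Define
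$$F=\sum_tn_t\log(N/n_t).$$
We have $F\le N\log d$, and $F\le\mathcal L_m$ for every unigram model.

The encodings of the strings of length $m$ form a prefix-free set of token sequences. So $mH$ is at most their expected log-loss under any rule that predicts the tokens one after another. The uniform rule gives $mH\le N\log d$, and hence $m\le2N\log d$.

Now use a different rule. Predict the first character of each token by the source's transition law from the preceding character, or uniformly at the start of the string. Given that character, predict the token $t$ with probability $n_t/N_{a(t)}$. A transition across a cut costs at most $\log4$ unless it has probability $\delta$. The expected number of transitions of probability $\delta$ is at most $mS\delta$. Thus
$$
\begin{aligned}
mH&\le F-\sum_aN_a\log(N/N_a)+N\log4+mS\delta\lambda+\log S\\
&\le F-N\log\frac S{2\log d}+N\log4+4N+\log S\\
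&\le F-NB+\log S,
\end{aligned}
$$
where $B=\log S-\log\log d-7$. For large $d$ we have $0<B<\log d$. Using $N\ge F/\log d$ and then $F\le\mathcal L_m$, we obtain
$$mH\le(1-B/\log d)\,\mathcal L_m+\log S.$$
Letting $m\to\infty$ gives $\varepsilon(\mathcal T)\ge B/\log d$. Since $\log\lambda\le2\log\log d$, this completes the proof of Theorem 3.2. ∎

### B.3 Proofs of Corollaries 3.3 and 3.4

Let $d^*$ be the least budget in Corollary 3.3. Theorem 3.1 gives $d^*\le\lceil(16S\log_2(2/\delta))^{1/\varepsilon}\rceil$. Choose $d_0\ge3$ such that $C\log\log d/\log d<1-\varepsilon$ for all $d\ge d_0$. At $d=\max\{d^*,d_0\}$, Theorem 3.2 gives $S\lambda\le d^\varepsilon(\log d)^C$. This is the required lower bound.

For Corollary 3.4, take the source of Section B.2 with $\delta=S^{-2}$ and $d=S^2$. It has $H(\pi)/H\le\log_2S$, so the conjectured $\varepsilon$ is $O(\log\log S/\log S)$. On the other hand, $B/\log d\to1/2$. ∎

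### B.4 Proof of Theorem 3.5

In a prefix-closed dictionary, every token has length at most $d$. Each nonconstant token contains a switch, so these tokens cover at most $md\delta$ characters in expectation. Hence, for each of the two characters, its constant tokens are used at least $m(1/(2d)-\delta)$ times in expectation.

The $Q$-masses of these two classes of tokens have product at most $1/4$. Therefore $\mathcal L(\mathcal T)\ge(1/(2d)-\delta)\log4$. Since $H\le\delta\log(e/\delta)$ and $\rho\ge1$, we get $1/(2d)\le2\rho\,\delta\log(e/\delta)$. ∎

## C Analysis of BPE: Proof of Theorem 3.7

### C.1 Notation and definitions

For a training text of length $n$, let $N_j$ be the number of tokens after step $j$. Let $c_j=N_{j-1}-N_j$ be the number of replacements made in that step. Let $f_j$ be the largest count of an adjacent pair just before step $j$, with overlaps included. Under either counting convention in Definition 3.6,
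$$f_j\le2c_j.\tag{6}$$

For $R\ge2$, call a merge list *$R$-regular* if it results from training on some text, of some length $n$, with $c_j\ge n/R$ at every step. Its tokens then have length at most $R$. Its initial segments are also $R$-regular.

The following fact is standard. The two ends of a string count as cuts.

**Lemma C.1.** *Suppose two cuts of a string survive step $j$. Then, at every stage up to step $j$, the tokens between them are those obtained by encoding that substring alone.*

*Proof.* No step up to $j$ merges across either cut. So each scan enters the substring at its first token, and makes the same replacements there as it would in isolation. ∎

In particular, every occurrence of a token, in any string, is assembled in the same way.

### C.2 Periodic stretches

In this subsection the merge list is $R$-regular, and $G=\lceil\log_{3/2}R\rceil+2$. For a sequence of tokens $\omega$, call a step *active* if it merges a pair that is adjacent in $\omega\omega$.

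**Lemma C.2.** *Suppose that after step $j_0$ the encoding of some string contains $\omega^r$, with $r>2G$. Suppose that none of the steps $j_0+1,\dots,j_1$ is active. Then these steps leave untouched all but the first $G$ and the last $G$ copies of $\omega$.*

*Proof.* Let $\omega$ have $q$ tokens, and write $\omega^r=\omega_1\omega_2\cdots$. The untouched tokens always form a contiguous block. Only the first or last token of this block can be merged, and only with its outer neighbor.

Suppose that $\omega_1,\dots,\omega_{Gq}$ are all absorbed from the left, at steps $j(1)<\dots<j(Gq)$. For $l\ge2$, the token created at step $j(l)$ contains both $\omega_{l-1}$ and $\omega_l$. The cut erased at that step is flanked by the pair $(\omega_{l-1},\omega_l)$ from the end of step $j_0$ until the start of step $j(l-1)$. By Lemma C.1, the same holds for each of the $c_{j(l)}$ cuts which step $j(l)$ erases in the training text.

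This pair is the same for $l=2q,3q,\dots,Gq$, and different steps erase different cuts. Put $b_g=c_{j(gq)}$. Counting the pair just before step $j(gq)$ and using (6), we get
$$2b_g\ge f_{j(gq)}\ge b_{g+1}+\dots+b_G\qquad(1\le g<G).$$
Hence $n\ge b_1+\dots+b_G\ge(3/2)^{G-1}n/R>n$, a contradiction. The argument at the right end is the same. ∎

**Lemma C.3.** *Let $v$ be a string with a suffix $J$ of period at most $S$. Consider the encodings of all strings that have $v$ as a prefix. Among them, the first token ends at only $O(S^2\log^2R)$ different positions of $J$.*

*Proof.* After discarding at most $S$ positions, we may assume that $J$ is a power of a word $w$ of length $p\le S$ which is primitive, that is, not a power of a shorter word. Call the strings with prefix $v$ *extensions*.

As the merges proceed, we maintain an interval of $J$, the *zone*, with two properties.

- Its ends are cuts in the current encoding of every extension.
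- Its encoding is a power of a token sequence $\omega$. Either $\omega$ has several tokens and spells a rotation of $w$, or $\omega$ is a single token of length $p2^i$. In the second case we are at *level $i$*.

By Lemma C.1, all extensions have the same encoding up to the right end of the zone. Initially the zone is $J$ and $\omega=w$. We update it in three ways.

*A maximal sequence of inactive steps.* Remove $G$ copies of $\omega$ from each end. Lemma C.2, applied to each extension, preserves both properties.

*An active step when $\omega$ has several tokens.* These tokens are not all equal, because $w$ is primitive. So some cyclically adjacent pair of $\omega$ differs from the pair being merged. Rotate $\omega$ so that this pair consists of its last and first token. Shrink the zone to whole copies of the rotated sequence lying strictly inside it. This removes at most $p$ characters from each end. The cuts bounding these copies survive the step, and each copy is rewritten into the same sequence with fewer tokens.

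*An active step when $\omega$ is a single token.* The scan pairs up the tokens of the zone, starting from the first or the second. This choice is the same in all extensions. Keep the pairs that lie wholly inside the zone. This removes at most one old token from each end, and raises the level by one.

At most $p-1$ values of $\omega$ have several tokens. Put $D=4(G+1)p^2$. Through the end of level $i$, each end of the zone moves by at most
$$(G+1)\big(p(p-1)+p(2^{i+1}-1)\big)\le D2^i/2$$
characters. If $|J|>2D2^i$, the zone therefore keeps more than $4(G+1)$ copies of $\omega$ up to that point, and all the updates are possible.

Now let $x$ be a position of $J$ at which the first token of some extension ends. Let $\rho$ be its distance from the nearer end of $J$. At most $2D+2$ positions have $\rho\le D$. Otherwise $D2^i<\rho\le D2^{i+1}$ for some $i\ge0$. Then $x$ stays in the zone until level $i$ is reached or the merges end.

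If the merges end first, then $x$ lies in the final zone. All extensions have the same encoding up to the right end of that zone, so there is at most one such $x$ in total.

If level $i$ is reached, then $x$ is a cut at that moment, since cuts are never created. So $x$ lies in a fixed residue class modulo $p2^i$, which leaves at most $4D$ choices for this $i$. At most $1+\log_2R$ levels are reached, because tokens have length at most $R$. The total is $O(D\log R)=O(S^2\log^2R)$. ∎

### C.3 A unigram model for a regular merge list

**Lemma C.4.** *Suppose Assumption 2.1 holds. Consider an $R$-regular merge list with at most $d$ tokens, where $R\ge d/\delta$. There is a token distribution $Q$ such that, for every state $x_0$ and every string $s$ with encoding $(t_1,\dots,t_N)$,*
$$\sum_{i=1}^N\log\frac1{Q(t_i)}\le\log\frac1{P(s\mid x_0)}+\log\frac1\delta+NB.\tag{7}$$
*Here $B=O(\log(S\log R))$ does not depend on the list.*

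*Proof.* Call $(x,j)$ an *occurrence* if $x$ is an infinite path and, for some $m\ge j\ge1$, the following hold: $x$ has a surprise at time $m+1$, and the encoding of the string spelled by $x_{1:m}$ has a first token of length $j$. By Lemma C.1, this token is determined by $x_{0:j}$.

Put $r=\lceil\log_2d\rceil$. Fix a state $a$ and a scale $u=2^{-i}$ with $0\le i\le\log_2(1/\delta)$. Consider the occurrences with $x_0=a$, with $\varphi_0(x)\le u$, and with at most $r$ surprises in $x_{0:j}$. Let $V_{a,u}$ be the set of their prefixes $x_{0:j}$. For $v\in V_{a,u}$, let $E(v)$ be the union of the sets $E_j(x)$ over these occurrences with $x_{0:j}=v$. Put $\mu_{a,u}(v)=P_a(E(v))$.

We claim that
$$\sum_{v\in V_{a,u}}\mu_{a,u}(v)\le u\,(r+1)\,\Gamma,\qquad\text{where }\Gamma=O(S^2\log^2R).\tag{8}$$
By Lemma A.1(c), each $E(v)$ lies in the event $\{\varphi_0\le u\}$. This event has probability at most $u$ by Lemma A.1(b). So it suffices to show that each path $y$ lies in at most $(r+1)\Gamma$ of the sets $E(v)$.

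Suppose $y\in E_j(x)$ for one of these occurrences, and put $z=z_j(y)$. Then $z$ is one of the first $r+1$ surprise times of $y$. Also $z\le z_j(x)\le m+1$, and $x$ and $y$ agree before time $z$. Hence $j$ ends the first token of an extension of the string spelled by $y_{1:z-1}$.

Let $z'$ be the surprise time of $y$ preceding $z$, or $0$ if there is none. Then $z'\le j<z$. Between times $z'$ and $z-1$ the path takes only default steps, so after at most $S$ steps it is periodic with period at most $S$. By Lemma C.3, each $z$ allows at most $\Gamma=O(S^2\log^2R)$ values of $j$. Since $v=y_{0:j}$, this proves (8).

Give each token $t$ the weight
$$W(t)=\frac1d+\sum_{a,u}\ \sum_{v\in V_{a,u}\text{ with token }t}\frac{\mu_{a,u}(v)}u .$$
By (8), the total weight is at most $1+S\log_2(2/\delta)(r+1)\Gamma$. Let $e^B$ be twice this bound, and let $Q$ be proportional to $W$. Since $R\ge d/\delta$, we have $B=O(\log(S\log R))$.

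Let $(x,j)$ be any occurrence, with token $t$. If $x_{0:j}$ has at most $r$ surprises, choose the scale with $\varphi_0\le u<2\varphi_0$. This gives $W(t)\ge\Psi_j/(2\varphi_0)$. If it has more, then the path up to its first surprise has probability at most $\varphi_0$, and each further surprise contributes a factor of at most $1/2$. So $\Psi_j/\varphi_0\le2^{-r}\le W(t)$. In both cases,
$$Q(t)\ge e^{-B}\,P(x_{1:j}\mid x_0)\,\varphi_j(x)/\varphi_0(x).\tag{9}$$

Finally, extend the path determined by $x_0$ and $s$ by a surprise, and then to an infinite path. By Lemma C.1, each $t_i$ is the first token of the suffix of $s$ that starts with it. So (9) applies to each $t_i$, with the path shifted accordingly. On multiplying these inequalities the potentials telescope, and $\delta\le\varphi\le1$ gives (7). ∎

### C.4 Proof of Theorem 3.7

We may assume that the asserted bound is less than $1$, so that $d\ge(S\log(d/\delta))^C$ with $C$ large. Put
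$$M=d-|\mathcal A|,\qquad R=\lceil8d^3/\delta\rceil,\qquad\gamma=\delta^2/d,\qquad b=\lceil(d/\delta^k)^6\rceil.$$
Our assumption on $d$ gives $k\log(1/\delta)\le d$, and also
$$B\le\tfrac18\log d,\qquad\log\frac M{4\log R}\ge\tfrac34\log d.\tag{10}$$
In view of Lemma C.4, we need to show that the trained list is $R$-regular and uses $O(H/\log d)$ tokens per character of a fresh string.

**Concentration.** Divide the training path into $\lfloor n/b\rfloor$ blocks of $b$ steps, each recorded with its initial state. Any state is reached in $k$ steps with probability at least $\delta^k$. So, given the earlier blocks of the same parity, the law of a block is within total variation distance $(1-\delta^k)^{\lfloor b/k\rfloor}\le\gamma$ of its stationary law. Apply the Azuma–Hoeffding inequality to each parity. For any fixed function $F$ from blocks to $[0,1]$, the block average $\bar F$ satisfies
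$$\Pr\big(|\bar F-\mathbb EF|>2\gamma\big)\le4\exp\big(-2\gamma^2\lfloor n/(2b)\rfloor\big).\tag{11}$$

**Step 1: the trained list is regular.** There are at most $d^{2d}$ lists of at most $M$ merges. Hence at most $d^{2d+1}e^{\delta n/2}$ strings are encoded into at most $\delta n/(2\log d)$ tokens by one of them. Each string of length $n$ has probability at most $e^{-\delta n}$.

So, except with probability $d^{2d+1}e^{-\delta n/2}$, we have $N_j>\delta n/(2\log d)$ for all $j$. Then all $M$ merges take place, and
$$c_j\ge\frac{f_j}2\ge\frac{N_{j-1}-1}{2d^2}\ge\frac nR.$$

**Step 2: the training text has few tokens.** Apply (11) to the negative log-probability of a block given its initial state, divided by $b\log(1/\delta)$. Since $H\ge\delta$, outside the exceptional event the training text $s$ satisfies
$$\log\frac1{P(s\mid X_0)}+\log\frac1\delta\le nH+(2\gamma n+b+1)\log\frac1\delta\le2nH.$$

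Next, $\sum_{j=1}^Mc_j/N_{j-1}\le\log(n/N_M)\le\log R$, because $N_M\ge c_M\ge n/R$. By (6), some step $j$ has $f_j\le2N(\log R)/M$, where $N=N_{j-1}\ge8$.

Let $t_1,\dots,t_N$ be the training tokens just before that step. Let $Q$ be the distribution of Lemma C.4 for the first $j-1$ merges. Every pair occurs at most $f_j$ times, so $\sum_{i<N}Q(t_i)Q(t_{i+1})\le f_j$. By Jensen's inequality,
$$2\sum_{i=1}^N\log\frac1{Q(t_i)}\ge(N-1)\log\frac{N-1}{f_j}\ge(N-1)\log\frac M{4\log R}.$$
Combining this with (7) and (10) gives $\frac{21}{64}N\log d\le2nH+\frac18N\log d$. Therefore
$$N_M\le N\le\frac{10nH}{\log d}.\tag{12}$$

**Step 3: fresh strings have few tokens.** Call a block *good* if no substring of it of length $3R$ has a period at most $R$. A stationary block fails to be good with probability at most $bR(1-\delta)^{2R}\le\gamma$.

Fix a list of $M$ merges whose tokens have length at most $R$, and a good block with string $y$. We follow two cuts that are common to all strings containing $y$, starting from the ends of $y$. By Lemma C.1, the tokens between these cuts do not depend on the surrounding string.

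Before each merge $(\alpha,\beta)$, move each of the two cuts inward to the nearest interior cut that is not flanked by $(\alpha,\beta)$. The new cuts survive the merge in every surrounding string. The tokens passed over are a single token, the pair $\alpha\beta$, or a power of $\alpha$. Since $y$ is good, each cut moves by less than $3R$.

It follows that, in any surrounding string, the number of tokens ending in $y$ is within $6dR\le\gamma b$ of $|\mathsf{enc}(y)|$.

Put $F=|\mathsf{enc}(y)|/b$ on good blocks and $F=0$ on the others. Let $\nu$ be the limit superior of the expected number of tokens per character of a fresh string. Then $\nu\le\mathbb EF+2\gamma$, while the encoding of the training text has at least $b\lfloor n/b\rfloor(\bar F-\gamma)$ tokens.

Take a union bound in (11) over all such lists. On the event of Step 1, the trained list is one of them. For it, (12) gives
$$\nu\le\frac{2N_M}n+5\gamma\le\frac{21H}{\log d}.$$

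**Conclusion.** The total failure probability is at most
$$d^{2d+1}e^{-\delta n/2}+4(d^{2d}+1)\exp\big(-2\gamma^2\lfloor n/(2b)\rfloor\big).$$
This is at most $\zeta$ for the stated $n$ when $C$ is large. Outside the failure event, apply (7) to the full list and a fresh string, and take expectations:
$$\mathcal L(\mathcal T)\le H+\nu B\le H\left(1+\frac{21B}{\log d}\right).$$
Hence $\varepsilon(\mathcal T)\le21B/\log d$, where $B=O(\log(S\log(d/\delta)))$. ∎
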